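\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sel}{\operatorname{sel}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Entrywise Sampling for Data Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entrywise sampling approximates an $m\times n$ matrix $A$, $m\le n$, in spectral norm by keeping some of its non-zero entries and rescaling them. Achlioptas, Karnin and Liberty compared their sampling distribution with the best offline distribution. We compare the best possible selection of entries with the best sparse matrix, and obtain three results. First, for all fixed $\eps,\delta>0$ there are data matrices with entries in $\{0,\pm1\}$ that lie within $\eps\|A\|$ of a matrix with $O(n)$ non-zeros, although every selection of $nm^{1-\delta}$ of their non-zero entries, however rescaled, has error at least $0.9\|A\|$. Second, we determine the whole tradeoff. For $t\ge 2s$, the worst ratio between the error of the best $t$ selected entries and that of the best $s$-sparse matrix is
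\[
\min\{(s^2/t)^{1/6},\ (ms/t)^{1/4},\ (mn/t)^{1/2}\}
\]
up to a factor $m^{o(1)}$, whenever it exceeds that factor. For comparable budgets the ratio peaks at $m^{1/4-o(1)}$. Third, the loss is caused by signs: for nonnegative matrices the ratio is bounded by an absolute constant.
\end{abstract}

\section{Introduction}

Given an $m\times n$ matrix $A$ and a budget $s$, the sparsification problem asks for a matrix $B$ with at most $s$ non-zeros that makes the spectral norm $\|A-B\|$ small. Nothing in this formulation ties the non-zeros of $B$ to those of $A$. Sampling algorithms do tie them: they pick some non-zero entries of $A$, rescale them, and discard the rest. We call any matrix whose support lies inside the support of $A$ a \emph{selection} from $A$.

Achlioptas, Karnin and Liberty~\cite{AKL13} studied this problem instance by instance. For a class of inputs they call data matrices, they gave a simple distribution whose matrix Bernstein error bound is within a factor of $3$ of the bound for any other distribution, even one computed with full knowledge of $A$. Their competitor has unlimited time, but it still outputs a selection. We ask how much that restriction costs.

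One might expect it to cost very little, since placing a non-zero where $A$ has a zero spends budget to create an error. We show that it can cost nearly everything. There are data matrices that have an accurate sketch with a constant number of non-zeros per column on average, while a selection needs $m^{1-\delta}$ non-zeros per column to do noticeably better than the zero matrix. The lower bound makes no assumption on how the selection is produced. It covers dependent sampling, biased estimators and deterministic algorithms, and it allows the kept entries to be given arbitrary real values.

We then show that these examples are the worst possible, up to a factor $m^{o(1)}$, for every shape of matrix and all budgets $t\ge 2s$. We also identify a large class on which there is no loss. If $A$ is nonnegative, as term-document matrices are, then some $2s$ of its entries can be rescaled so as to match the best $s$-sparse matrix up to a constant factor.

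\section{Measure of Optimality and Related Work}\label{sec:past}

We use two benchmarks,
\begin{align*}
\opt_s(A)&=\min\{\|A-S\| : \nnz(S)\le s\},\\
\sel_t(A)&=\min\{\|A-B\| : \nnz(B)\le t,\ \supp B\subseteq\supp A\}.
\end{align*}
In the Frobenius norm they would coincide for $t=s$, because keeping the $s$ largest entries is optimal. For the same reason the distinction does not arise in work on instance-optimal sparse approximation in that norm, such as that of Musco and Ramesh~\cite{MR26}.

Entrywise sampling in spectral norm began with Achlioptas and McSherry~\cite{AM07}. It was developed by Arora, Hazan and Kale~\cite{AHK06}, by Drineas and Zouzias~\cite{DZ11}, and in~\cite{AKL13}. Braverman, Krauthgamer, Krishnan and Sapir~\cite{BKKS21} extended the sample bound of~\cite{AKL13} from data matrices to all matrices. Each of these algorithms outputs a selection, so each gives an upper bound on $\sel_t$.

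The known lower bounds concern $\opt_s$. They include those of~\cite{BKKS21} for numerically sparse matrices, of Krauthgamer and Sapir~\cite{KS22} for matrices built from Hadamard matrices, and of Bhattacharjee et al.~\cite{BDM24} for the all-ones matrix. These exhibit matrices that no sparse matrix approximates, so they do not separate the two benchmarks. We know of no earlier separation by more than a constant factor. For graphs, Batson, Spielman and Srivastava~\cite{BSS12} showed that reweighted subgraphs with linearly many edges always suffice. Our theorem on nonnegative matrices turns their worst-case guarantee into a comparison with the optimum of each instance.

The idea behind our example comes from harmonic analysis. Schwartz~\cite{Sch48} disproved spectral synthesis in $\R^3$ by observing that the normal derivative of the surface measure of a sphere has a bounded Fourier transform. Varopoulos~\cite{Var66} treated higher derivatives in higher dimensions, and Arveson~\cite{Arv74} carried the phenomenon over to operators with prescribed support. The regularity of the spherical averaging operators that we use was exploited by Lafforgue~\cite{Laf08} and, to higher order, by Parcet, Ricard and de la Salle~\cite{PRS22}. What is new here is the connection to sparsification, and a finite version of the phenomenon that is efficient enough to meet the upper bound.

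\section{Our Approach}\label{sec:approach}

Write $\ip{Z}{X}=\sum_{ij}Z_{ij}X_{ij}$. To rule out all selections at once we look for a test matrix that correlates with $A$ and yet is tiny wherever $A$ is non-zero. The Cauchy--Schwarz step in the following lemma is the one used in~\cite{BDM24} for the all-ones matrix.

\begin{lemma}\label{lem:cert}
Let $A,Z\in\R^{m\times n}$. Suppose that $\ip ZX\le\|X\|$ for all $X$, that $\ip ZA\ge0.95\|A\|$, and that $|Z_{ij}|\le\tau/\sqrt{mn}$ on the support of $A$. Then $\sel_t(A)\ge0.9\|A\|$ for all $t\le n/(40\tau)^2$.
\end{lemma}
\begin{proof}
Let $B$ be a selection with at most $t$ non-zeros. If $\|B\|>2\|A\|$ we are done. Otherwise $\|B\|_F\le2\sqrt m\,\|A\|$, so
\[
\ip ZB\le\frac{\tau}{\sqrt{mn}}\sqrt t\,\|B\|_F\le2\tau\sqrt{t/n}\,\|A\|\le0.05\|A\|.
\]
Hence $\|A-B\|\ge\ip Z{A-B}\ge0.9\|A\|$.
\end{proof}

To see where such a pair might come from, index rows and columns by points $x,y$ of a sphere, and let $T_z$ be the operator that averages over $\{y:\ip xy=z\}$. In high dimension the map $z\mapsto T_z$ has many derivatives in operator norm. Its $q$-th Taylor coefficient at $0$ is a bounded operator that lives on orthogonal pairs. It nevertheless has correlation $1$ with the test function $\ip xy^q$, which vanishes on those pairs.

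A Taylor coefficient can be approximated by a signed average of the $T_z$ over a window $|z|\le\sigma$, and the result hardly depends on $\sigma$. We do this twice. A very narrow window gives $A$, on whose support the test function is at most $\sigma^q$. A wide window gives nearly the same operator, but with a kernel of moderate size, and such a kernel is easy to sparsify. Finally we restrict both kernels to $m$ random points. The narrow kernel has height about $\sigma^{-q-1}$, and it survives this restriction if its height is somewhat below $\sqrt m$. Lemma~\ref{lem:cert} then forces about $\sigma^{-2q}\approx m^{q/(q+1)}$ entries per column, which approaches $m$ as $q$ grows.

\section{Data Matrices and Statement of Results}\label{sec:results}

We write $A_{(i)}$ for row $i$ and $A^{(j)}$ for column $j$, and $\|A\|_1=\sum_{ij}|A_{ij}|$. For a set $U$ of positions, $A_U$ agrees with $A$ on $U$ and is zero elsewhere. A \emph{reweighting} of $A$ is a matrix $(w_{ij}A_{ij})$ with all $w_{ij}\ge0$. Logarithms are natural, and constants hidden by $O(\cdot)$ are absolute.

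\begin{definition}[\cite{AKL13}]\label{def:data}
An $m\times n$ matrix $A$ is a data matrix if $\min_i\|A_{(i)}\|_1\ge\max_j\|A^{(j)}\|_1$, $\|A\|_1^2\ge50m\|A\|^2$, and $m\ge50$.
\end{definition}

Our main result is the following family of examples.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $q\ge2$ be an integer, let $0<\eps\le1/2$, and put $\Lambda=(q+\log(1/\eps))^{C_0q}$. If $n\ge m$ and $\eps^2m^{1-1/q}\ge\Lambda$, then there is a non-zero $A\in\{0,\pm1\}^{m\times n}$ such that
\begin{align*}
\opt_s(A)&\le\eps\|A\| &&\text{for all } s\ge\Lambda n/\eps^2,\\
\sel_t(A)&\ge0.9\|A\| &&\text{for all } t\le\eps^2m^{1-1/q}\,n/\Lambda.
\end{align*}
If $n\ge2m$, then $A$ is a data matrix.
\end{theorem}

Fixing $\eps$ and $q>1/\delta$ gives, for all large $m$, the separation between $O(n)$ and $nm^{1-\delta}$ stated in the abstract. The table compares it with earlier lower bounds for $n\times n$ matrices and error $\eps\|A\|$. Here $\operatorname{ns}$ denotes numerical sparsity.

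\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
Citation & Matrix & Selections need & Arbitrary sketches\\ \hline
\cite{BDM24} & all ones & $\Omega(n/\eps^2)$ & same lower bound\\ \hline
\cite{BKKS21} & numerically sparse & $\Omega(n\operatorname{ns}(A)/(\eps^2\log^4(1/\eps)))$ & same lower bound\\ \hline
This paper & entries $0,\pm1$ & $n^{2-\delta}$ & $C_{\eps,\delta}\,n$ suffice\\ \hline
\end{tabular}
\end{center}

Define the \emph{price of selection} $\rho(m,n,s,t)$ as the least $\rho\ge0$ such that $\sel_t(A)\le\rho\cdot\opt_s(A)$ for all $A\in\R^{m\times n}$.

\begin{theorem}\label{thm:price}
Let $3\le m\le n$, $s\ge1$ and $t\ge2s$. For a suitable absolute constant $C$, put
\[
\Phi=\min\Big\{\Big(\frac{s^2}{t}\Big)^{1/6},\ \Big(\frac{ms}{t}\Big)^{1/4},\ \Big(\frac{mn}{t}\Big)^{1/2}\Big\},\qquad
\Gamma=\exp\big(C\sqrt{\log m\,\log\log m}\big).
\]
Then $\rho(m,n,s,t)\le C(1+\Phi)$, and reweightings achieve this bound. If $\Phi\ge\Gamma$, then $\rho(m,n,s,t)\ge\Phi/\Gamma$.
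\end{theorem}

Thus the price is always $O(m^{1/4})$, and it is $m^{1/4-o(1)}$ at $s=n\sqrt m$, $t=2s$. It drops to a constant once $t\ge\min\{s^2,ms,mn\}$, and no polynomially smaller budget has this effect. The examples need entries of both signs.

\begin{theorem}\label{thm:nonneg}
For every nonnegative matrix $A$ and every $s\ge1$, there is a reweighting $B$ of $A$ with $\nnz(B)\le2s$ and $\|A-B\|=O(\opt_s(A))$.
\end{theorem}

The upper bounds in Theorems~\ref{thm:price} and~\ref{thm:nonneg} are existence statements, as their proofs start from the support of an optimal sketch. We do not know the true size of the factor $\Gamma=m^{o(1)}$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

We first record two known results. The second follows from~\cite[Corollary 3.6]{BvH16} by symmetrization and dilation.

\begin{theorem}[\cite{BSS12}]\label{thm:bss}
Let $b_e\in\R^N$ be finitely many vectors, let $H=\sum_eb_eb_e^T$, and let $0<\eta<1$. There are weights $w_e\ge0$, of which $O(N/\eta^2)$ are non-zero, such that $(1-\eta)H\preceq\sum_ew_eb_eb_e^T\preceq(1+\eta)H$.
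\end{theorem}

\begin{theorem}[\cite{BvH16}]\label{thm:bvh}
Let $X$ be a matrix with at most $b$ rows and at most $b$ columns, whose entries are independent, have mean zero, and are bounded by $R$ in absolute value. If the variances in every row and every column sum to at most $v$, then $\E\|X\|=O(\sqrt v+R\sqrt{\log(2b)})$.
\end{theorem}

We use Theorem~\ref{thm:bss} through the following routine consequence.

\begin{lemma}\label{lem:pos}
Let $F$ be a nonnegative $a\times b$ matrix and let $\theta>0$. Some reweighting $\tilde F$ of $F$ has $O((a+b)\|F\|^2/\theta^2)$ non-zeros and satisfies $\|F-\tilde F\|\le\theta$.
\end{lemma}
\begin{proof}
Treating components separately, we may assume that the bipartite graph of $F$ is connected. We may also assume $\theta<\|F\|$, since otherwise $\tilde F=0$ works. By Perron--Frobenius there are positive vectors $u,v$ with $Fv=\|F\|u$ and $F^Tu=\|F\|v$. The vectors $b_{ij}=\sqrt{F_{ij}}\,\big(\sqrt{v_j/u_i}\,e_i,\ \sqrt{u_i/v_j}\,e_j\big)\in\R^{a+b}$ satisfy
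\[
\sum_{ij}b_{ij}b_{ij}^T=\begin{pmatrix}\|F\|I&F\\F^T&\|F\|I\end{pmatrix},
\]
a matrix of norm $2\|F\|$. Apply Theorem~\ref{thm:bss} with $\eta=\theta/(2\|F\|)$ and take the upper right block.
\end{proof}

\subsection{Two estimates on the sphere}

Fix integers $q\ge2$ and $r\ge9q$, and put $k=3r^2$ and $\nu=(k-2)/2$. Give the unit sphere of $\R^k$ its uniform probability measure. For independent uniform $x,y$, the inner product $\ip xy$ has density $\phi(z)\propto(1-z^2)^{(k-3)/2}$ on $[-1,1]$. For a bounded kernel $K(x,y)$, let $\|K\|$ be the norm of its integral operator on $L^2$.

We need three classical formulas; see~\cite[Chapter 2]{AH12} and~\cite[18.5.10, 18.10.4]{DLMF}. Let $P_\ell$ be the Gegenbauer polynomial of degree $\ell$ and index $\nu$, normalized so that $P_\ell(1)=1$. By the Funk--Hecke formula, a kernel $\psi(\ip xy)$ acts on spherical harmonics of degree $\ell$ as multiplication by $\int\psi P_\ell\,\phi$. With $(\cdot)_a$ denoting the rising factorial,
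\begin{align}
P_\ell(z)&=\frac{\ell!}{(2\nu)_\ell}\sum_{0\le a\le\ell/2}\frac{(-1)^a(\nu)_{\ell-a}}{a!\,(\ell-2a)!}(2z)^{\ell-2a},\label{eq:explicit}\\
P_\ell(z)&=\E_w\big(z+\mathrm{i}w\sqrt{1-z^2}\big)^\ell,\label{eq:laplace}
\end{align}
where $w\in(-1,1)$ has density proportional to $(1-w^2)^{\nu-1}$. The point of the next two lemmas is that they are uniform in $\ell$.

\begin{lemma}\label{lem:coef}
The coefficient $c_\ell$ of $z^q$ in $P_\ell$ satisfies $|c_\ell|\le1.003$ for every $\ell$.
\end{lemma}
\begin{proof}
By~\eqref{eq:explicit}, $c_\ell=0$ unless $\ell=q+2a$ for an integer $a\ge0$. Since $2\nu\ge241q^2$,
\[
c_q=\prod_{i=0}^{q-1}\frac{2\nu+2i}{2\nu+i}\le e^{q^2/(4\nu)}\le1.003.
\]
For $\ell=q+2a$ we have
\[
\Big|\frac{c_{\ell+2}}{c_\ell}\Big|=\frac{(\nu+q+a)(\ell+1)(\ell+2)}{(a+1)(2\nu+\ell)(2\nu+\ell+1)}=\frac{(1+\alpha)(1+\beta)}{1+2\nu/(\ell+1)},
\qquad \alpha=\frac q{2\nu+\ell},\quad\beta=\frac q{\ell+2-q}.
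\]
Here $\alpha\le q/(\ell+1)\le1$. Also $\beta\le q^2/(\ell+1)$, because $\ell+1\le q(\ell+2-q)$. The numerator is therefore at most $1+\alpha+2\beta\le1+3q^2/(\ell+1)$, and the ratio is at most $1$.
\end{proof}

\begin{lemma}\label{lem:smooth}
For every $\ell$ and every $z\in[-1/4,1/4]$ we have $|P_\ell^{(r)}(z)|\le6^r\,r!$.
\end{lemma}
\begin{proof}
Fix $w$ and let $f(\zeta)=\zeta+\mathrm{i}w\sqrt{1-\zeta^2}$. This function is holomorphic on the unit disc, and $|f'(\zeta)|\le1+1/\sqrt3<1.6$ for $|\zeta|\le1/2$. At the real point $z$,
\[
|f(z)|=\sqrt{1-(1-z^2)(1-w^2)}\le1-\tfrac{15}{32}(1-w^2).
\]
Hence $|f|\le1$ on the disc of radius $(1-w^2)/4$ around $z$. Cauchy's estimate for $f^\ell$ and~\eqref{eq:laplace} give
\[
|P_\ell^{(r)}(z)|\le4^r\,r!\ \E_w(1-w^2)^{-r}.
\]
The integrals $N_b=\int_{-1}^1(1-w^2)^b\,dw$ satisfy $N_{b-1}/N_b=(2b+1)/(2b)\le3/2$ for $b\ge1$. As $\nu-r\ge1$, the last expectation equals $N_{\nu-1-r}/N_{\nu-1}\le(3/2)^r$.
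\end{proof}

\subsection{One operator with many kernels}

\begin{lemma}\label{lem:kernel}
For each $0<\sigma\le1/k$ there is a kernel $K_\sigma(x,y)$, depending only on $\ip xy$, such that:
\begin{enumerate}
\item[(a)] $|K_\sigma|\le(k/\sigma)^{q+1}$, and $K_\sigma(x,y)=0$ when $|\ip xy|>\sigma$;
\item[(b)] $\E_{x,y}[K_\sigma(x,y)\ip xy^q]=1$;
\item[(c)] $\|K_\sigma\|\le1.003+6^{-r}$ and $\|K_\sigma-K_{1/k}\|\le2\cdot6^{-r}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L_a$ be the Legendre polynomials. Define
\[
g=\sum_{a=0}^{r-1}\frac{2a+1}2\cdot\frac{L_a^{(q)}(0)}{q!}\,L_a\quad\text{on }[-1,1],
\]
and $g=0$ elsewhere. By orthogonality, integrating a polynomial of degree less than $r$ against $g$ returns its coefficient of $z^q$. The same is then true of $g_\sigma(z)=\sigma^{-q-1}g(z/\sigma)$. On $[-1,1]$ we have $|L_a|\le1$, so Markov's inequality for polynomials gives $|L_a^{(q)}|\le r^{2q}$. Thus $|g|\le r^{2q+2}/2\le k^{q+1}/4$.

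Set $K_\sigma(x,y)=g_\sigma(\ip xy)/\phi(\ip xy)$ when $|\ip xy|\le\sigma$, and $0$ otherwise. The density $\phi$ is largest at $0$, so $\phi(0)\ge1/2$, and $\phi\ge\frac12(1-k^{-2})^{k/2}\ge1/4$ on $[-1/k,1/k]$. This proves (a). Part (b) says that $\int z^qg_\sigma=1$.

The eigenvalues of $K_\sigma$ are the numbers $\int g_\sigma P_\ell$. Expand $P_\ell$ at $0$ to order $r-1$ and bound the remainder by Lemma~\ref{lem:smooth}:
\[
\Big|\int g_\sigma P_\ell-c_\ell\Big|\le6^r\int|z|^r|g_\sigma(z)|\,dz\le6^rk^{q+1}\sigma^{r-q}\le6^rk^{-2r/3}\le6^{-r}.
\]
We used $\sigma\le1/k$, $2q+1\le r/3$ and $k\ge216$. All the $K_\sigma$ are diagonal in one orthonormal basis of spherical harmonics, so (c) follows from Lemma~\ref{lem:coef}.
\end{proof}

\subsection{From kernels to matrices}

Let $x_1,\dots,x_m,y_1,\dots,y_m$ be independent uniform points of the sphere. For a kernel $K$, let $\hat K$ be the $m\times m$ matrix with entries $K(x_i,y_j)/m$. The following lemma is proved in Appendix~\ref{app:sample} by a standard argument.

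\begin{lemma}\label{lem:sample}
If $|K|\le M$, then $\E\|\hat K\|\le\|K\|+4M\sqrt{2\log(2m)/m}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c>0$ be a small absolute constant. The constant $C_0$ is chosen after $c$ and is sufficiently large. Since $m\ge\Lambda\ge2^{C_0}$, this also makes $m$ large. Put
\[
\gamma=c\eps,\qquad r=9q+\lceil\log(1/\gamma)\rceil,\qquad k=3r^2,\qquad M=\gamma\sqrt{m/\log m},\qquad\sigma=kM^{-1/(q+1)}.
\]
The dimension $k$ is at most a fixed power of $q+\log(1/\eps)$, so we can make $\Lambda$ exceed any fixed power of $k^q$. Using $\log m\le q(q+1)m^{1/(q(q+1))}$, we get
\begin{equation}\label{eq:sigma}
\sigma^{-2q}\ge\frac{\gamma^2m^{q/(q+1)}}{k^{2q}\log m}\ge\frac{c^2\eps^2m^{1-1/q}}{q(q+1)k^{2q}}\ge3200\,k^{2q}\cdot\frac{\eps^2m^{1-1/q}}{\Lambda}.
\end{equation}
In particular $\sigma\le1/k$, so Lemma~\ref{lem:kernel} applies. Both $K_\sigma$ and $K_{1/k}$ are bounded by $M$, and $6^{-r}\le\gamma$.

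\medskip\noindent\textbf{A square matrix.}
Given the points, let the entries of $A^0\in\R^{m\times m}$ be independent, with
\[
A^0_{ij}=\frac Mm\sign K_\sigma(x_i,y_j)\quad\text{with probability }\frac{|K_\sigma(x_i,y_j)|}M,
\]
and $A^0_{ij}=0$ otherwise. The conditional mean of $A^0$ is $\hat K_\sigma$, and Theorem~\ref{thm:bvh} gives $\E\|A^0-\hat K_\sigma\|=O(M/\sqrt m)=O(\gamma)$. Apply Lemma~\ref{lem:sample} to $K_\sigma$ and to $K_\sigma-K_{1/k}$. For small enough $c$ this yields
\begin{equation}\label{eq:means}
\E\|A^0\|\le1.003+O(\gamma)\le1.004,\qquad\E\|A^0-\hat K_{1/k}\|=O(\gamma)\le\eps/40.
\end{equation}

Define $Z^0_{ij}=\ip{x_i}{y_j}^q/m$. Then $Z^0=UV^T$, where $U$ has rows $x_i^{\otimes q}/\sqrt m$ and $V$ has rows $y_j^{\otimes q}/\sqrt m$. Both have Frobenius norm $1$, so
\begin{equation}\label{eq:dual}
\ip{Z^0}X=\ip U{XV}\le\|X\|\qquad\text{for every }X.
\end{equation}
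Let $p=\E|K_\sigma|/M$ be the probability that a given entry of $A^0$ is non-zero. Lemma~\ref{lem:kernel}(b) gives $\E|K_\sigma|\ge1$, so $mp\ge\sqrt m$. We claim that each of the following events fails with probability at most $1/10$.
\begin{enumerate}
\item[(i)] $\ip{Z^0}{A^0}\ge0.99$.
\item[(ii)] $\|A^0\|-\ip{Z^0}{A^0}\le0.04$.
\item[(iii)] $\|A^0-\hat K_{1/k}\|\le\eps/4$.
\item[(iv)] Every row and every column of $A^0$ has between $2mp/3$ and $4mp/3$ non-zeros.
\end{enumerate}
By rotation invariance, the law of $\ip{x_i}{y_j}$ is unchanged by conditioning on one of the two points. Hence the pairs $(Z^0_{ij},A^0_{ij})$ are pairwise independent, and they are fully independent within any one row or column. The sum $\ip{Z^0}{A^0}$ has mean $1$ by Lemma~\ref{lem:kernel}(b). Its $m^2$ terms are bounded by $M/m^2$, so its variance is at most $M^2/m^2\le1/m$, and Chebyshev's inequality handles (i). The variable in (ii) is nonnegative by~\eqref{eq:dual} and has mean at most $0.004$ by~\eqref{eq:means}. Markov's inequality therefore handles (ii), and likewise (iii). By the Chernoff bound, (iv) fails with probability at most $4me^{-\sqrt m/27}$.

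Fix an outcome satisfying (i)--(iv). Then $\|A^0\|\ge0.99$ and $\ip{Z^0}{A^0}>0.95\|A^0\|$.

\medskip\noindent\textbf{The sparse sketch.}
The entries of $\hat K_{1/k}$ are bounded by $k^{2q+2}/m$, so its entrywise positive and negative parts have norm at most $k^{2q+2}$. Apply Lemma~\ref{lem:pos} to each part with $\theta=\eps/4$, and subtract the results. We obtain a matrix $S^0$ with $O(mk^{4q+4}/\eps^2)\le\Lambda m/\eps^2$ non-zeros. By (iii),
\[
\|A^0-S^0\|\le3\eps/4<\eps\|A^0\|.
\]
Let $h=\lfloor n/m\rfloor\ge n/(2m)$. Form $m\times n$ matrices from $h$ copies followed by zero columns:
\[
A=[A^0\ \cdots\ A^0\ \ 0],\qquad S=[S^0\ \cdots\ S^0\ \ 0],\qquad Z=h^{-1/2}[Z^0\ \cdots\ Z^0\ \ 0].
\]
Repetition multiplies spectral norms by $\sqrt h$. So $\|A-S\|<\eps\|A\|$, and $\nnz(S)\le\Lambda n/\eps^2$.

\medskip\noindent\textbf{The lower bound.}
If $X_1,\dots,X_h$ are the first $h$ square blocks of a matrix $X$, then~\eqref{eq:dual} gives $\ip ZX\le h^{-1/2}\|X_1+\dots+X_h\|\le\|X\|$. Moreover $\ip ZA=\sqrt h\,\ip{Z^0}{A^0}>0.95\|A\|$. On the support of $A$, Lemma~\ref{lem:kernel}(a) gives
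\[
|Z_{ij}|\le\frac{\sigma^q}{m\sqrt h}\le\frac{\sqrt2\,\sigma^q}{\sqrt{mn}}.
\]
By Lemma~\ref{lem:cert}, $\sel_t(A)\ge0.9\|A\|$ for $t\le n\sigma^{-2q}/3200$. By~\eqref{eq:sigma} this includes the claimed range.

Finally, multiply $A$ by $m/M$ so that its entries lie in $\{0,\pm1\}$. If $n\ge2m$ then $h\ge2$, and (iv) shows that every row has L1 norm at least $4mp/3$ and every column has L1 norm at most $4mp/3$. Also $\|A\|^2\le\|A\|_F^2=\|A\|_1$, so $\|A\|_1^2/\|A\|^2\ge\|A\|_1\ge m^{3/2}\ge50m$. Thus $A$ is a data matrix.
\end{proof}

For sampling algorithms, the example does not depend on the presence of exact zeros. Replace each zero of $A$ by a sufficiently small non-zero number whose product with $Z_{ij}$ is at most $0$. The strict inequalities $\|A-S\|<\eps\|A\|$ and $\ip ZA>0.95\|A\|$ persist. In any reweighting $B$, the new positions contribute at most $0$ to $\ip ZB$. The proof of Lemma~\ref{lem:cert} then gives the same lower bound for all reweightings of a matrix with no zero entries.

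\section{Proof of Theorems~\ref{thm:price} and~\ref{thm:nonneg}}

Both upper bounds begin in the same way. Let $S$ attain $\opt_s(A)$, let $T=\supp S$, and let $E=A-S$. If $E=0$ we can take $B=A$, so we scale to make $\|E\|=1$. Then $A$ and $E$ agree outside $T$, and every row and column of $E$ has Euclidean norm at most $1$. We will keep $A_T$ unchanged and approximate the rest. If a matrix $X$ has at most $d$ non-zeros in each row, then Cauchy--Schwarz gives
\begin{equation}\label{eq:rowsparse}
\|Xv\|_2^2\le d\sum_j\|X^{(j)}\|_2^2\,v_j^2\qquad\text{for every }v.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\textbf{Upper bound.}
Let $d=\max\{1,\Phi^2\}$. Let $I$ be the set of rows, and $J$ the set of columns, that contain more than $d$ positions of $T$. Put $U=T\cup(I\times J)$. The set $T\setminus(I\times J)$ splits into a part $T_1$ with at most $d$ positions per row and a part $T_2$ with at most $d$ per column. By~\eqref{eq:rowsparse} and its transpose,
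\[
\|A-A_U\|=\|E-E_{I\times J}-E_{T_1}-E_{T_2}\|\le2+2\sqrt d.
\]
It remains to approximate $F=A_{U\setminus T}=E_{U\setminus T}$, which is supported on $I\times J$. We may assume this rectangle is non-empty. Let $a\le b$ be its side lengths. We have $|I|,|J|\le s/d$, and $d\ge\Phi^2$ means that one of $d\ge mn/t$, $d^2\ge ms/t$, $d^3\ge s^2/t$ holds. Therefore
\[
ab\le\min\{mn,\ ms/d,\ s^2/d^2\}\le dt\qquad\text{and}\qquad a\le t/d.
\]
Every row and column of $F$ has L1 norm at most $\sqrt b$, so $\|F\|_1\le a\sqrt b$.

We now use L1 sampling, as in~\cite{AHK06}. Put $R=8a\sqrt b/t$. Form $\tilde F$ by keeping each non-zero $F_{ij}$ independently with probability $\min\{1,|F_{ij}|/R\}$ and dividing it by that probability. Then $\E\nnz(\tilde F)\le t/8$. The entries of $\tilde F-F$ have mean zero, absolute value at most $R$, and variance at most $R|F_{ij}|$. So the variances in any row or column sum to at most $R\sqrt b\le8d$. Also $R^2=64(ab/t)(a/t)\le64$, whence $R^2\le8R\le64d/\sqrt b$ and $R^2\log(2b)=O(d)$. Theorem~\ref{thm:bvh} gives $\E\|\tilde F-F\|=O(\sqrt d)$. By Markov's inequality, some outcome has $\nnz(\tilde F)\le t/2$ and $\|\tilde F-F\|=O(\sqrt d)$. The reweighting $B=A_T+\tilde F$ has at most $s+t/2\le t$ non-zeros and error $O(\sqrt d)=O(1+\Phi)$.

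\medskip\noindent\textbf{Lower bound.}
Let $q=\lceil\sqrt{\log m/\log\log m}\,\rceil\ge2$ and
\[
W=m^{1/q}(q+\log m)^{C_0q}=\exp\big(O(\sqrt{\log m\,\log\log m})\big).
\]
Choose $C$ so that $\Gamma\ge2\sqrt{2W}$, and suppose $\Phi\ge\Gamma$. Put $\eps=\sqrt{2W}/\Phi$ and $D=W/\eps^2=\Phi^2/2$. Since $\Phi\le m^{1/4}$ and $\Phi^6\le s$, we have $1/m\le\eps\le1/2$ and $1\le D\le s$. Let
\[
n'=\min\{n,\lfloor s/D\rfloor\},\qquad m'=\min\{m,n'\}.
\]
As $\lfloor s/D\rfloor\ge s/\Phi^2$, the definition of $\Phi$ gives
\[
m'n'\ge\min\{mn,\ ms/\Phi^2,\ s^2/\Phi^4\}\ge t\Phi^2\ge tD.
\]
The parameter $\Lambda$ of Theorem~\ref{thm:main} satisfies $\Lambda(m')^{1/q}\le W$. Since $n'\le s\le t$, it follows that
\[
\frac{\eps^2(m')^{1-1/q}}{\Lambda}\ge\frac{m'}D\ge\frac t{n'}\ge1\qquad\text{and}\qquad\frac{\Lambda n'}{\eps^2}\le Dn'\le s.
\]
Theorem~\ref{thm:main} thus provides a non-zero $m'\times n'$ matrix with $\opt_s(A)\le\eps\|A\|$ and $\sel_t(A)\ge0.9\|A\|$. Padding it with zeros to size $m\times n$ preserves both inequalities. Hence $\rho(m,n,s,t)\ge0.9/\eps\ge\Phi/\Gamma$.
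\end{proof}

In the upper bound above, discarding the entries outside $T$ in rows with $d$ positions of $T$ cost an error of order $\sqrt d$. If $A$ is nonnegative, Lemma~\ref{lem:pos} reduces this error to a constant using $O(d)$ entries per row and column, which is what the optimal sketch spent. We apply this at every dyadic scale of $d$, and rescale the columns so that the errors of different scales do not accumulate.

\begin{proof}[Proof of Theorem~\ref{thm:nonneg}]
For each integer $a\ge0$, let $I_a$ be the set of rows, and $J_a$ the set of columns, that contain at least $2^a$ positions of $T$. Then
\begin{equation}\label{eq:degrees}
\sum_{a\ge0}2^a(|I_a|+|J_a|)\le4s.
\end{equation}
Since $T\subseteq I_0\times J_0$, discarding all entries outside $I_0\times J_0$ costs $\|E-E_{I_0\times J_0}\|\le2$. The rectangle $I_0\times J_0$ is the disjoint union over $a\ge0$ of
\[
Q_a=(I_a\setminus I_{a+1})\times J_a\qquad\text{and}\qquad Q_a'=I_{a+1}\times(J_a\setminus J_{a+1}).
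\]
We treat the $Q_a$. The same argument, transposed, treats the $Q_a'$.

Let $X_a=E_{Q_a\cap T}$ and $F_a=A_{Q_a\setminus T}=E_{Q_a}-X_a$. Let $D_a$ be the positive diagonal matrix with $(D_a)_{jj}^2=\|X_a^{(j)}\|_2^2+2^{-a}$. The $X_a$ are disjoint parts of $E$, so $\sum_aD_a^2\preceq3I$. Each row of $X_a$ has fewer than $2^{a+1}$ non-zeros, so~\eqref{eq:rowsparse} gives $\|X_aD_a^{-1}\|\le2^{(a+1)/2}$. Also $\|E_{Q_a}D_a^{-1}\|\le2^{a/2}$. Hence the nonnegative matrix $F_aD_a^{-1}$ has norm at most $3\cdot2^{a/2}$.

Apply Lemma~\ref{lem:pos} to this matrix and multiply the result by $D_a$. We obtain a reweighting $\tilde F_a$ of $F_a$ with
\[
\nnz(\tilde F_a)=O\big(2^a(|I_a|+|J_a|)/\theta^2\big)\qquad\text{and}\qquad\|(F_a-\tilde F_a)v\|_2\le\theta\|D_av\|_2\ \text{ for all }v.
\]
By~\eqref{eq:degrees}, a sufficiently large absolute constant $\theta$ makes the total number of non-zeros at most $s/2$. The rectangles $Q_a$ occupy disjoint sets of rows, so
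\[
\Big\|\sum_a(F_a-\tilde F_a)v\Big\|_2^2=\sum_a\|(F_a-\tilde F_a)v\|_2^2\le\theta^2\sum_a\|D_av\|_2^2\le3\theta^2\|v\|_2^2.
\]
Let $B$ be the sum of $A_T$, the $\tilde F_a$, and their counterparts for the $Q_a'$. It is a reweighting of $A$ with at most $2s$ non-zeros, and $\|A-B\|\le2+2\sqrt3\,\theta$.
\end{proof}

\begin{thebibliography}{BKKS21}

\bibitem[AH12]{AH12} K. Atkinson and W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.

\bibitem[AHK06]{AHK06} S. Arora, E. Hazan and S. Kale. A fast random sampling algorithm for sparsifying matrices. In \emph{APPROX-RANDOM}, 2006.

\bibitem[AKL13]{AKL13} D. Achlioptas, Z. Karnin and E. Liberty. Near-optimal entrywise sampling for data matrices. In \emph{NIPS}, 2013. arXiv:1311.4643.

\bibitem[AM07]{AM07} D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. \emph{J. ACM}, 54(2), 2007.

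\bibitem[Arv74]{Arv74} W. Arveson. Operator algebras and invariant subspaces. \emph{Ann. of Math.}, 100, 1974.

\bibitem[BDM$^+$24]{BDM24} R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva and D. P. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. In \emph{ITCS}, 2024. arXiv:2305.05826.

\bibitem[BKKS21]{BKKS21} V. Braverman, R. Krauthgamer, A. Krishnan and S. Sapir. Near-optimal entrywise sampling of numerically sparse matrices. In \emph{COLT}, 2021. arXiv:2011.01777.

\bibitem[BSS12]{BSS12} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6), 2012.

\bibitem[BvH16]{BvH16} A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44(4), 2016.

\bibitem[DLMF]{DLMF} \emph{NIST Digital Library of Mathematical Functions}, Chapter 18.

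\bibitem[DZ11]{DZ11} P. Drineas and A. Zouzias. A note on element-wise matrix sparsification via a matrix-valued Bernstein inequality. \emph{Inform. Process. Lett.}, 111(8), 2011.

\bibitem[KS22]{KS22} R. Krauthgamer and S. Sapir. Comparison of matrix norm sparsification. arXiv:2201.12874, 2022.

\bibitem[Laf08]{Laf08} V. Lafforgue. Un renforcement de la propri\'et\'e (T). \emph{Duke Math. J.}, 143(3), 2008.

\bibitem[MR26]{MR26} C. Musco and I. Ramesh. Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179, 2026.

\bibitem[PRS22]{PRS22} J. Parcet, \'E. Ricard and M. de la Salle. Fourier multipliers in $\mathrm{SL}_n(\mathbf R)$. \emph{Duke Math. J.}, 171(6), 2022.

\bibitem[Rud99]{Rud99} M. Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.}, 164(1), 1999.

\bibitem[Sch48]{Sch48} L. Schwartz. Sur une propri\'et\'e de synth\`ese spectrale dans les groupes non compacts. \emph{C. R. Acad. Sci. Paris}, 227, 1948.

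\bibitem[Tro15]{Tro15} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.

\bibitem[Var66]{Var66} N. Th. Varopoulos. Spectral synthesis on spheres. \emph{Proc. Cambridge Philos. Soc.}, 62, 1966.

\end{thebibliography}

\appendix

\section{Restricting a Kernel to Random Points}\label{app:sample}

We prove Lemma~\ref{lem:sample} by applying an argument of Rudelson~\cite{Rud99} twice. For independent random signs $\xi_i$ and symmetric $m\times m$ matrices $H_i$, \cite[Theorem 4.1.1]{Tro15} states that
\[
\E\Big\|\sum_i\xi_iH_i\Big\|\le\sqrt{2\log(2m)}\,\Big\|\sum_iH_i^2\Big\|^{1/2}.
\]
Let $Y_1,\dots,Y_m$ be i.i.d.\ vectors of norm at most $M$ in a separable real Hilbert space. Put $\Sigma=\frac1m\sum_iY_iY_i^T$, $u=\E\|\Sigma\|$ and $\beta=2M\sqrt{2\log(2m)/m}$. Once the $Y_i$ are fixed they span at most $m$ dimensions, and $\sum_i(Y_iY_i^T)^2\preceq mM^2\Sigma$. Symmetrization and the inequality above therefore give
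\[
u-\|\E\Sigma\|\le\frac2m\,\E\Big\|\sum_i\xi_iY_iY_i^T\Big\|\le\beta\sqrt u.
\]
Solving for $\sqrt u$, we obtain
\begin{equation}\label{eq:rud}
\E\big[\|\Sigma\|^{1/2}\big]\le\sqrt u\le\|\E\Sigma\|^{1/2}+\beta.
\end{equation}

First take $Y_i=K(x_i,\cdot)\in L^2$. Then $\|\E\Sigma\|=\|K\|^2$, and $\Sigma$ has the same norm as the Gram matrix $G$ with entries $G_{ii'}=\frac1m\E_y[K(x_i,y)K(x_{i'},y)]$. By~\eqref{eq:rud}, $\E[\|G\|^{1/2}]\le\|K\|+\beta$.

Next condition on $x_1,\dots,x_m$ and take $Y_j=\sqrt m\,\hat K^{(j)}\in\R^m$. Now $\Sigma=\hat K\hat K^T$, and its conditional mean is $G$. By~\eqref{eq:rud}, the conditional mean of $\|\hat K\|$ is at most $\|G\|^{1/2}+\beta$. Averaging over the $x_i$ gives $\E\|\hat K\|\le\|K\|+2\beta$. \qed

\end{document}
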